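# A Sharp Noise Threshold for DP-FedSOFIM: Vanishing Error Floors and the Onset of Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedSOFIM (Nair et al., 2026) preconditions a privatized gradient by $(\rho I_d+M_tM_t^\top)^{-1}$, where the momentum buffer $M_t$ contains that same gradient. Its existing convergence guarantee assumes bounded gradients and has an error floor that survives as the stepsize tends to zero, even without noise or clipping bias. We determine exactly when this floor can be removed. For momentum $\beta$ and per-coordinate noise variance $\nu^2$, there is a critical regularization $\rho_c$ between $(d-1)\frac{\beta(1-\beta)}{1+\beta}\nu^2$ and $(d+1)\frac{\beta(1-\beta)}{1+\beta}\nu^2$. For every $\rho>\rho_c$, the unmodified algorithm converges linearly under the Polyak–Łojasiewicz condition, with a noise floor proportional to the stepsize and no bounded-gradient assumption. For $\rho\le\rho_c$ no guarantee of this form holds. For $\rho<\rho_c$ the small-stepsize dynamics near the minimizer are gradient *ascent*. We also prove non-convex and privacy–utility bounds, and give a server-side correction that removes the threshold at no privacy cost.

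## 1 Introduction

In federated learning, clients train a shared model while their data stay local (McMahan et al., 2017). Record-level differential privacy is usually obtained by clipping per-example gradients and adding Gaussian noise (Abadi et al., 2016). Anything the server then computes from the noisy gradients is free of further privacy cost, which makes server-side preconditioning attractive.

Nair et al. (2026) proposed DP-FedSOFIM, which builds a rank-one preconditioner from a moving average of the noisy gradients. Their main result (Theorem 4.21) gives linear convergence to a neighborhood of the minimizer of a $\mu$-strongly convex objective. For every stepsize, the error floor in that theorem is at least

$$
\frac1{2\mu}\left(\frac{G_{\max}^2\big(C_g^2+(1-\beta)d\nu^2\big)}{\rho}+\zeta_{\max}^2+d\nu^2\right). \tag{1}
$$

Here $C_g$ is the clipping radius, $G_{\max}$ is an assumed gradient bound, and $\zeta_{\max}$ is an assumed bound on the clipping bias. The unpreconditioned baseline, DP-FedGD, has a noise floor proportional to the stepsize. The gap arises because the preconditioner and the gradient share the same noise.

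We show that the gap is an artifact of the analysis on one side of an explicit threshold, and a property of the algorithm on the other. Our contributions are as follows.

- **Vanishing error floor.** For every $\rho>\rho_c$, Theorem 4.7 removes the first term of (1) and multiplies the noise term by the stepsize. The stepsize condition, $\eta\le\rho/(6L)$, does not involve the momentum, the dimension, the noise, or the distance to the threshold.
- **Exact threshold.** Theorem 4.11 shows that such a guarantee holds if and only if $\rho>\rho_c$, in every dimension.
- **Bias correction.** One extra term in the server update gives the guarantee for every $\rho>0$ (Theorem 4.12).
- **Privacy–utility bounds.** Corollary 4.13 gives errors that, apart from clipping bias, tend to zero as the local datasets grow. The bound (1) does not.

Section 2 discusses related work and Section 3 describes the algorithm. Section 4 states the results, and Sections 5 and 6 conclude. All proofs are in Appendix A.

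## 2 Related Work

### 2.1 Preconditioning in Private Federated Learning

The rank-one preconditioner originates in SOFIM (Sen et al., 2024). To our knowledge, the bounds of Nair et al. (2026) are the only earlier guarantees for DP-FedSOFIM. Krouka et al. (2025) and Koskela et al. (2026) instead use curvature information computed by the clients. Koskela et al. obtain a noise floor proportional to the stepsize for linear regression, with a preconditioner independent of the gradient noise. For gradient descent itself, floors with bias and noise appear in Ajalloeian and Stich (2020), and private utility bounds in Wang et al. (2017).

### 2.2 Coupling in Adaptive Optimizers

Dependence between a preconditioner and the current gradient is a known cause of failure (Reddi et al., 2018). Nayak et al. (2026) study it under the name coupling bias, and delaying the preconditioner is a standard remedy (Li and Orabona, 2019). Tang et al. (2024) use the known privacy noise variance to correct Adam's second moment.

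Closest in approach are the mean-field analyses of Adam by Dereich et al. (2025a,b). In their quadratic example, Adam misses the minimizer exactly when the noise is asymmetric. The failure found here occurs under Gaussian noise: the minimizer remains a zero of the mean field but loses its stability.

### 2.3 Stochastic Approximation with Markov Noise

Averaging out a fast variable to obtain a limiting differential equation is classical (Benveniste et al., 1990). Non-asymptotic results include Karimi et al. (2019) and, under the Polyak–Łojasiewicz condition, Kar et al. (2026) and Sarkar et al. (2026). These results assume that the mean field is a descent direction and impose almost-sure bounds on the stochastic updates. Their constants depend on the mixing of the chain.

In our problem the sign of the mean field is the main question, the updates are unbounded, and the bounds do not deteriorate with the mixing time $1/(1-\beta)$. Our decoupling lemma builds on the standard device of conditioning one mixing time in the past (Bhandari et al., 2018).

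## 3 Methodology

### 3.1 Federated Formulation and Private Release

Client $i\in[n]$ holds $m_i$ records with losses $\ell_{ij}$, and the objective on $\mathbb R^d$ is $F=\frac1n\sum_i\frac1{m_i}\sum_j\ell_{ij}$. In each round, client $i$ clips every $\nabla\ell_{ij}(\theta_t)$ to norm at most $C_g$. It sums the results, adds $\mathcal N(0,C_g^2\sigma_g^2I_d/n)$ noise, and divides by $m_i$. The server averages the messages and obtains

$$
G_t=g(\theta_t)+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}\mathcal N(0,\nu^2I_d),\qquad \nu^2=\frac{C_g^2\sigma_g^2}{n^3}\sum_i m_i^{-2}.
$$

Here $g$ is the averaged clipped gradient, so $\|g\|\le C_g$.

### 3.2 The Server Update

Fix $\rho>0$, $\beta\in[0,1)$, a stepsize $\eta>0$, and a deterministic $\theta_0$. Starting from $M_{-1}=0$, DP-FedSOFIM computes

$$
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad \theta_{t+1}=\theta_t-\eta(\rho I_d+M_tM_t^\top)^{-1}G_t .
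$$

By the Sherman–Morrison formula, this is

$$
\theta_{t+1}=\theta_t-\gamma P(M_t)G_t,\qquad \gamma:=\frac\eta\rho,\qquad P(M):=I_d-\frac{MM^\top}{\rho+\|M\|^2}. \tag{2}
$$

The noise in the buffer has stationary variance $s^2$ per coordinate and $S$ in total, where

$$
s^2:=\frac{1-\beta}{1+\beta}\nu^2,\qquad S:=ds^2 .
$$

**Interpretation.** The following heuristic is not used in the proofs. In high dimension and near a stationary point, $\|M_t\|^2\approx S$ and $\langle M_t,G_t\rangle\approx(1+\beta)S$. Hence $P(M_t)G_t\approx G_t-\frac{(1+\beta)S}{\rho+S}M_t$. Both $G_t$ and $M_t$ have mean close to $g$, so the mean direction is about $\frac{\rho-\beta S}{\rho+S}\,g$. This changes sign at $\rho=\beta S$.

## 4 Convergence and Privacy Analysis

Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$, $F^\star=\inf F$, and $\Delta_0=F(\theta_0)-F^\star$. Put

$$
p:=\frac{\rho}{\rho+C_g^2},\qquad \chi:=1+\frac S\rho .
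$$

The letter $K$ denotes a quantity of the form $c\chi^c$, with $c\ge1$ an absolute constant that may change between occurrences. Subscripted versions of $K$ have fixed values.

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** $\nabla F$ is $L$-Lipschitz and $F^\star>-\infty$. In particular, $\|\nabla F\|^2\le2L(F-F^\star)$.

**Assumption 4.2 (Polyak–Łojasiewicz condition).** For some $\mu\in(0,L]$, $\|\nabla F\|^2\ge2\mu(F-F^\star)$. This holds whenever $F$ is $\mu$-strongly convex.

We make no assumption on the clipping bias. It enters the bounds for $T$ rounds through the finite quantity

$$
\zeta^2:=\max_{t<T}\mathbb E\|g(\theta_t)-\nabla F(\theta_t)\|^2 . \tag{3}
$$

**Remark 4.3 (Almost-sure bounds).** Nair et al. assume $\|\nabla F(\theta_t)\|\le G_{\max}$ and $\|g(\theta_t)-\nabla F(\theta_t)\|\le\zeta_{\max}$, which gives $\zeta\le\zeta_{\max}$. If $F$ is strongly convex and $\beta\nu>0$, neither bound can hold almost surely. Indeed, $(M_0,M_1)$ has a positive density, $\theta_1$ is bounded, and $\theta_2-\theta_1=-\frac{\gamma}{1-\beta}P(M_1)(M_1-\beta M_0)$ is unbounded.

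### 4.2 The Mean Field of the Same-Step Preconditioner

Gaussian integration by parts (Stein, 1981) gives the coupling term exactly.

**Lemma 4.4 (Coupling identity).** We have $\mathbb E[P(M_t)\xi_t\mid\mathcal F_t]=-\mathbb E[b(M_t)\mid\mathcal F_t]$, where

$$
b(M):=(1-\beta)\nu^2\left(d-1+\frac{2\rho}{\rho+\|M\|^2}\right)\frac{M}{\rho+\|M\|^2}.
$$

If the clipped gradient is held at a value $x$, the stationary buffer is $x+Z$ with $Z\sim\mathcal N(0,s^2I_d)$. The mean update direction is then

$$
h(x):=\mathbb E\big[P(x+Z)x-b(x+Z)\big].
$$

To evaluate it, define for $r,u\ge0$

$$
\pi_r(u)=\frac{\exp\!\big(-\rho u-\frac{r^2u}{1+2s^2u}\big)}{(1+2s^2u)^{1+d/2}},\qquad J(r)=\int_0^\infty\pi_r(u)\,du,\qquad \bar u(r)=\frac1{J(r)}\int_0^\infty u\,\pi_r(u)\,du .
$$

The *stability margin* is

$$
\alpha:=1-\beta s^2\left(\frac{d-1}{\rho}+2\bar u(0)\right).
$$

**Lemma 4.5 (Mean field and critical regularization).**

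1. We have $h(x)=\lambda(\|x\|)x$, where $\lambda$ is the continuous function
$$
\lambda(r)=\rho J(r)\left[1-\beta s^2\left(\frac{d-1}\rho+2\bar u(r)\right)\right].
$$
2. The margin satisfies $1-\beta(d+1)s^2/\rho\le\alpha\le1-\beta(d-1)s^2/\rho$. If $\beta\nu>0$, then $\alpha$ is strictly increasing in $\rho$ and has a unique zero $\rho_c$, with
$$
\beta(d-1)s^2<\rho_c<\beta(d+1)s^2 .
$$
3. The value $\lambda(0)$ has the sign of $\alpha$, and $|\lambda(0)|\le|\alpha|$. If $\alpha\ge0$, then $\lambda(r)\ge\alpha\rho/(\rho+r^2+3S)$ for all $r$. If $\rho\le\beta(d-1)s^2$, then $\lambda(r)<0$ for all $r$.

When $\beta\nu=0$ we have $\alpha=1$ and set $\rho_c=0$. If $d\ge2$, $\beta\ge1/2$ and $\rho>\rho_c$, then $\chi\le5$. In that case **$K$ is an absolute constant all the way down to the threshold**.

### 4.3 Multi-Step Descent for the Exact Same-Step Update

The mean field describes the update only on average over the memory of the buffer. We therefore prove a descent inequality summed over rounds. For $\alpha>0$, put

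$$
\mathcal E:=\frac{\zeta^2}{\alpha^2}+\frac{\gamma Ld\nu^2}{\alpha}.
$$

To allow local assumptions, fix $R\in(\Delta_0,\infty]$ and let $\tau=\inf\{t:F(\theta_t)-F^\star>R\}$. Define

$$
f_t=\mathbb E[F(\theta_t)-F^\star;\,t<\tau],\qquad X_t=\mathbb E[\|\nabla F(\theta_t)\|^2;\,t<\tau],
$$

and $a_t=\mathbb E[F(\theta_t)-F^\star;\,t=\tau]$ for $t\ge1$. When $R<\infty$, the expectation in (3) is also restricted to $\{t<\tau\}$. Unless stated otherwise, $R=\infty$.

**Proposition 4.6 (Weighted descent).** Suppose Assumption 4.1 holds, $\rho>\rho_c$, and $\gamma L\le1/6$. There is $\varsigma\in\{\alpha,1\}$ such that, for every $\kappa\in[0,\gamma L]$,

$$
\sum_{t<T}e^{\kappa t}\left[f_{t+1}-f_t+\frac{a_{t+1}}2+\frac{\varsigma\gamma p}{K_0}X_t\right]\le\frac{\Delta_0}4+K\varsigma\gamma\,\mathcal E\sum_{t<T}e^{\kappa t}. \tag{4}
$$

### 4.4 Convergence under Strong Convexity and the PL Condition

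**Theorem 4.7 (Linear convergence with a vanishing noise floor).** Suppose Assumptions 4.1 and 4.2 hold, $\rho>\rho_c$, and $\eta\le\rho/(6L)$. Then, with $\gamma=\eta/\rho$, for every $T\ge1$,

$$
\boxed{\;\mathbb E[F(\theta_T)-F^\star]\le2\exp\!\left(-\frac{\alpha p\mu\gamma T}{K}\right)\Delta_0+\frac K{p\mu}\left(\frac{\zeta^2}{\alpha^2}+\frac{\gamma Ld\nu^2}{\alpha}\right).\;} \tag{5}
$$

If Assumption 4.2 holds only on $\{F-F^\star\le R\}$, the right-hand side of (5) bounds $\mathbb E[F(\theta_T)-F^\star;\,T<\tau]$, and

$$
\mathbb P(\tau\le T)\le\frac{3\Delta_0+K\gamma T\mathcal E}{R}.
$$

Without noise or clipping bias, (5) gives linear convergence to the exact minimum for every $\rho>0$ and every $\beta\in[0,1)$. The local version has $\zeta=0$ whenever clipping is inactive on the sublevel set.

### 4.5 Comparison with Earlier Error Floors

Let $\bar M^2=C_g^2+(1-\beta)d\nu^2$. The floor of Nair et al. (2026, Theorems 4.21 and 4.29) is

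$$
\frac1{2\mu c_\nabla\rho^2}\left(G_{\max}^2\bar M^2+\frac{\zeta_{\max}^2}{2\tau_1}+\frac{d\nu^2}{2\tau_2}+\frac{L\eta}2(C_g^2+d\nu^2)\right),\qquad c_\nabla=\frac1\rho-\frac{\tau_1+\tau_2}2>0,
$$

with free parameters $\tau_1,\tau_2>0$. Since $c_\nabla\le1/\rho$ and $\tau_ic_\nabla\le1/(2\rho^2)$, it is at least (1).

Their assumptions alone give $F(\theta_t)-F^\star\le G_{\max}^2/(2\mu)$. Their bound is therefore informative only when $\rho>\bar M^2$. In that range, for $d\ge2$, we have $p\ge1/2$, $\alpha\ge1/4$ and $\chi\le2$. Then (5) becomes

$$
2e^{-\Omega(\mu\gamma T)}\Delta_0+O\!\left(\frac{\zeta^2+\gamma Ld\nu^2}{\mu}\right)
$$

with absolute constants. This is the order of the bound for DP-FedGD with stepsize $\gamma$ (Ajalloeian and Stich, 2020). Theorem 4.7 also covers $\rho_c<\rho\le\bar M^2$, where no informative bound was available.

The earlier theorem allows $\gamma>1/(6L)$. For such stepsizes, however, its floor is at least a constant multiple of the trivial bound $(C_g+\zeta_{\max})^2/(2\mu)$.

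### 4.6 Smooth Non-convex Stationarity

**Theorem 4.8 (Stationarity).** Suppose Assumption 4.1 holds, $\rho>\rho_c$, and $\eta\le\rho/(6L)$. Then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac K{\alpha p}\left(\frac{\Delta_0}{\gamma T}+\gamma Ld\nu^2+\frac{\zeta^2}\alpha\right).
$$

For fixed $\nu$, $\zeta=0$ and $\gamma\propto T^{-1/2}$, this is $O(T^{-1/2})$. The corresponding bound of Nair et al. (2026, Theorem 4.31) does not tend to zero for any stepsize.

### 4.7 Sharpness of the Threshold

In this subsection we assume that $g$ is Lipschitz. Since clipping is a Euclidean projection, this holds when the per-example losses are smooth.

**Proposition 4.9 (Small-stepsize limit).** Fix $\rho$, $\beta$, $\nu$ and a horizon $U$. Let $\vartheta$ solve

$$
\dot\vartheta=-\lambda(\|g(\vartheta)\|)\,g(\vartheta),\qquad\vartheta(0)=\theta_0 .
$$

Then $\max_{t\le U/\gamma}\mathbb E\|\theta_t-\vartheta(\gamma t)\|^2=O(\sqrt\gamma)$ as $\gamma\to0$.

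**Remark 4.10 (Gradient ascent).** If $\rho\le\beta(d-1)s^2$, then $\lambda<0$ everywhere. For every objective, the limit then follows gradient ascent wherever clipping is inactive.

**Theorem 4.11 (The threshold is exact).** Let $\beta\nu>0$. Let $F$ be any $L$-smooth, $\mu$-strongly convex objective for which $g$ is Lipschitz and equals $\nabla F$ near the minimizer $\theta^\star$.

1. There exist $c,c'>0$ such that
$$
\mathbb E[F(\theta_T)-F^\star]\le c'\big(e^{-c\gamma T}\Delta_0+\zeta^2\big)+o(1)\quad\text{as }\eta\to0, \tag{6}
$$
uniformly in $\theta_0$ and $T$, **if and only if** $\rho>\rho_c$. In that case, necessarily $c\le2L\alpha$.
2. If $\rho<\rho_c$, there is $c_0>0$ such that, for every $\theta_0\ne\theta^\star$ and all sufficiently large $U$,
$$
\lim_{\eta\to0}\mathbb E\big[F(\theta_{\lfloor U/\gamma\rfloor})-F^\star\big]\ge c_0 .
$$

Part 1 also shows that the linear dependence on $\alpha$ in the exponent of (5) cannot be improved.

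The threshold is reached at practical parameter values. Nair et al. use $n=20$, $T=70$, $C_g=10$ and $\delta=10^{-5}$, for which their accountant gives $\sigma_g\approx279$ at $\varepsilon=1$. Take 2500 records per client, $\beta=0.9$, and a ten-class linear head on 512 features. Then $\rho_c\approx0.76$, which lies inside their tuning range $[0.01,20]$.

### 4.8 Removing the Threshold

The server knows $\nu$, so it can cancel the coupling term of Lemma 4.4:

$$
\theta_{t+1}=\theta_t-\gamma\big(P(M_t)G_t+b(M_t)\big). \tag{7}
$$

Since $b(M_t)$ is a multiple of $M_t$, this changes one scalar in the Sherman–Morrison step. It is still post-processing of the privatized gradients.

**Theorem 4.12 (Corrected update).** For the update (7), Theorems 4.7 and 4.8 hold for every $\rho>0$, with $\alpha$ replaced by $1$.

### 4.9 Privacy Analysis

Neighboring datasets differ by the replacement of one record. Suppose $m_i=m$ for all $i$ and $0<\varepsilon\le\log(1/\delta)$. Set

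$$
\sigma_g^2=\frac{18nT\log(1/\delta)}{\varepsilon^2},\qquad V:=\frac{18C_g^2d\log(1/\delta)}{nm^2\varepsilon^2},
$$

so that $d\nu^2=TV$. At a fixed privacy budget, $\rho_c$ is therefore proportional to the number of rounds. In the next result, $L$, $\mu$ and $\Delta_0$ are public bounds, so the stepsize does not depend on the data.

**Corollary 4.13 (Privacy and utility).** With this $\sigma_g$, the transcript of all client messages and iterates is $(\varepsilon,\delta)$-DP. Suppose further that Assumption 4.1 holds and $\rho\ge2(1-\beta)TV$. Let $\Lambda=\log(e+\mu^2\Delta_0/(LV))$. There are absolute constants $c_1,c_2$ such that the unmodified update (2) satisfies the following.

1. Under Assumption 4.2, with $T\ge6c_1L\Lambda/(p\mu)$ and $\gamma=c_1\Lambda/(p\mu T)$,
$$
\mathbb E[F(\theta_T)-F^\star]\le c_2\left(\frac{L\Lambda V}{p^2\mu^2}+\frac{\zeta^2}{p\mu}\right).
$$
2. Suppose instead that, on $\{F-F^\star\le100\Delta_0\}$, Assumption 4.2 holds and clipping is inactive. If $c_2L\Lambda^2V\le p^2\mu^2\Delta_0$, the same tuning gives $F(\theta_T)-F^\star\le c_2L\Lambda V/(p^2\mu^2)$ with probability at least $0.9$.
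3. If every $\ell_{ij}$ is $C_g$-Lipschitz, $T\ge6\sqrt{L\Delta_0/V}$, and $\gamma=T^{-1}\sqrt{\Delta_0/(LV)}$, then
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{c_2}p\sqrt{L\Delta_0V}.
$$

## 5 Conclusion

The coupling between the preconditioner and the gradient in DP-FedSOFIM is governed by the margin $\alpha$. When $\alpha>0$, the algorithm converges linearly with a noise floor proportional to the stepsize. When $\alpha<0$, the minimizer repels the small-stepsize dynamics. Choosing $\rho\ge2\beta(d+1)s^2$ guarantees $\alpha\ge1/2$ and uses only public quantities. The corrected update (7) needs no such restriction.

## 6 Discussion and Future Work

The threshold is exact, but we have not optimized $K$ and do not claim that the powers of $\alpha$ and $p$ in the floor are optimal. The negative results concern small stepsizes. They leave open the long-run behavior below the threshold at a fixed stepsize.

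Our results concern this algorithm rather than minimax rates. Methods with other release mechanisms can attain faster private non-convex rates (Arora et al., 2023). Whether the rank-one preconditioner provably accelerates DP-FedGD on a natural class of objectives remains open.

## Appendix A. Proofs of Lemmas and Main Results

Norms of matrices and multilinear maps are operator norms. Since $\|P(M_t)G_t\|\le C_g+\|\xi_t\|$, all iterates have finite moments of every order.

### A.1 The Mean Field

**Proof of Lemma 4.4.** Given $\mathcal F_t$, the buffer $M_t$ is a constant plus $(1-\beta)\xi_t$. Gaussian integration by parts gives

$$
\mathbb E[P(M_t)\xi_t\mid\mathcal F_t]=(1-\beta)\nu^2\,\mathbb E[\operatorname{div}P(M_t)\mid\mathcal F_t],
$$

where $(\operatorname{div}P)_i=\sum_j\partial_jP_{ij}$. Direct differentiation gives

$$
\operatorname{div}P(M)=-\frac{(d+1)M}{\rho+\|M\|^2}+\frac{2\|M\|^2M}{(\rho+\|M\|^2)^2}.
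$$

Hence $(1-\beta)\nu^2\operatorname{div}P=-b$. ∎

**Proof of Lemma 4.5.** The case $\nu=0$ is immediate, so assume $\nu>0$.

*Part 1.* Let $M=x+Z$. Since $(1-\beta)\nu^2=(1+\beta)s^2$, integration by parts gives $-\mathbb Eb(M)=(1+\beta)\mathbb E[P(M)Z]$. Therefore

$$
h(x)=\mathbb E\big[(1+\beta)P(M)M-\beta P(M)x\big].
$$

By rotational symmetry we may take $x=(r,0,\dots,0)$, and then only the first coordinate of $h(x)$ can be nonzero. It equals

$$
\mathbb E\,\frac{(1+\beta)\rho M_{(1)}-\beta r\big(\rho+\sum_{j\ge2}M_{(j)}^2\big)}{\rho+\|M\|^2},
$$

where $M_{(j)}$ is the $j$th coordinate of $M$.

Write $(\rho+\|M\|^2)^{-1}=\int_0^\infty e^{-u\rho-u\|M\|^2}du$ and let $w=(1+2s^2u)^{-1}$. Completing the square shows that $e^{-u\|M\|^2}$ times the density of $\mathcal N(x,s^2I_d)$ equals $w^{d/2}e^{-uwr^2}$ times the density of $\mathcal N(wx,ws^2I_d)$. The last display therefore equals

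$$
r\int_0^\infty e^{-\rho u}w^{d/2}e^{-uwr^2}\big[(1+\beta)\rho w-\beta\rho-\beta(d-1)s^2w\big]du
=r\int_0^\infty\pi_r(u)\big[\rho-\beta(d-1)s^2-2\beta\rho s^2u\big]du .
$$

This is $r\lambda(r)$.

*Part 2.* Multiplying a positive density on $(0,\infty)$ by a strictly decreasing function and renormalizing strictly lowers its mean. This is Chebyshev's covariance inequality. It gives

$$
0<\bar u(r)\le\bar u(0)<1/\rho,
$$

and shows that $\bar u(0)$ is strictly decreasing in $\rho$. The bounds on $\alpha$ follow. When $\beta>0$ they are strict, and $\alpha$ is continuous and strictly increasing in $\rho$.

For $\beta>0$ we have $\alpha\to1$ as $\rho\to\infty$ and $\alpha\to-\infty$ as $\rho\to0$. The second limit is clear for $d\ge2$. For $d=1$ it holds because $(1+2s^2u)^{-3/2}$ is integrable with infinite first moment. Thus $\rho_c$ exists, is unique, and lies in the stated interval.

*Part 3.* Since $e^{-2s^2u}\le w\le1$ and $d+2\le3d$, we have $(\rho+r^2+3S)^{-1}\le J(r)\le\rho^{-1}$. Combine this with Part 1 and $0<\bar u(r)\le\bar u(0)$. ∎

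### A.2 Pathwise Bounds

Divide $F,g,\xi_t,M_t,C_g,\nu,L,\mu,R$ by $\sqrt\rho$, and multiply $\gamma$ by $\sqrt\rho$. This produces the same iterates with regularization $1$. It leaves $\alpha$, $p$, $\chi$ and the inequalities to be proved unchanged. **In Sections A.2–A.5 we therefore take $\rho=1$**, so that $S\le K$.

Define

$$
\omega(z)=1+\|z\|^2,\qquad\psi(x)=\frac{\|x\|^2}{\omega(x)},\qquad q(x,M)=\langle x,P(M)x\rangle,
$$

$$
\Psi(x,M)=q(x,M)-\langle x,b(M)\rangle,\qquad\Phi(x,z)=\Psi(x,x+z).
$$

We have $\omega(M)^{-1}I_d\preceq P(M)\preceq I_d$. Also $P(M)M=M/\omega(M)$, so $q(M,M)\le1$. The vector $b(M)$ is $P(M)M$ times a scalar in $[0,4S]$. Hence

$$
\|P(M)x\|^2\le q(x,M),\qquad|\langle x,b(M)\rangle|\le4S\sqrt{q(x,M)},\qquad\|b(M)\|\le\frac{4S}{\sqrt{\omega(M)}}. \tag{8}
$$

**Lemma A.1.** For all $x,z,l\in\mathbb R^d$:

- (a) $\sqrt{q(x,x+z+l)}\le2\sqrt{\omega(z)\psi(x)}+\|l\|$, and $|\Phi(x,z)|\le K\omega(z)\sqrt{\psi(x)}$.
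- (b) $\|\nabla_x\nabla_z\Phi(x,z)\|\le K\omega(z)$.
- (c) $\Psi(x,x+z+l)\ge\Phi(x,z)-K\omega(z)\sqrt{\psi(x)}\,\|l\|$.

*Proof.* (a) Let $M=x+z+l$. The triangle inequality for the norm $\sqrt{q(\cdot,M)}$ gives

$$
\sqrt{q(x,M)}\le\min\{\|x\|,\,1+\|z\|+\|l\|\}\le(1+\|z\|)\min\{\|x\|,1\}+\|l\| .
$$

This implies the first bound. The second follows by taking $l=0$ and using (8) and $\psi\le1$.

(b) The inequality $\omega(u+v)\le2\omega(u)\omega(v)$ gives

$$
\frac{\|x\|^2}{\omega(x+z)}\le2\omega(z)\psi(x). \tag{9}
$$

By the product rule, for $j\le2$ and an absolute constant $c$,

$$
\|\nabla^jP(M)\|\le c\,\omega(M)^{-j/2},\qquad\|\nabla^jb(M)\|\le cS\,\omega(M)^{-(j+1)/2}.
$$

At $M=x+z$ we have $\nabla_x\nabla_z\Phi=\nabla_x\nabla_M\Psi+\nabla_M^2\Psi$. Its norm is therefore at most $K(1+\|x\|^2/\omega(M))$. Now apply (9).

(c) Differentiating $P(M)=(I_d+MM^\top)^{-1}$ gives $\nabla_Mq=-2\langle x,P(M)M\rangle P(M)x$. By (8), (9) and (a),

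$$
\|\nabla_M\Psi(x,x+z)\|\le\big(2\sqrt{q(x,x+z)}+cS\big)\frac{\|x\|}{\sqrt{\omega(x+z)}}\le K\omega(z)\sqrt{\psi(x)} .
$$

If $\|l\|\le1$, then $\omega\le4\omega(z)$ on the segment from $z$ to $z+l$, and the mean value theorem proves (c).

If $\|l\|>1$, then $\omega(z+l)\le4\omega(z)\|l\|^2$. Using $q\ge0$, (8) and (9),

$$
\Psi(x,x+z+l)\ge-4S\sqrt{2\omega(z+l)\psi(x)}\ge-K\omega(z)\sqrt{\psi(x)}\,\|l\| .
$$

In this case (a) also gives $\Phi(x,z)\le K\omega(z)\sqrt{\psi(x)}\|l\|$, and (c) follows. ∎

### A.3 Decoupling the Iterate from the Buffer Noise

From round $\tau$ onward, freeze $\theta_t=\theta_\tau$ and feed $G_t=\xi_t$ to the buffer. This changes none of the quantities in Proposition 4.6. Put

$$
x_t=\mathbf 1_{\{t<\tau\}}\nabla F(\theta_t),\qquad\zeta_t=\mathbf 1_{\{t<\tau\}}\big(g(\theta_t)-\nabla F(\theta_t)\big),\qquad Z_t=(1-\beta)\sum_{u=0}^t\beta^{t-u}\xi_u ,
$$

and $Q_t=\mathbb E\,q(x_t,M_t)$. All of these are zero for $t<0$. The vectors $x_t$ and $\zeta_t$ are $\mathcal F_t$-measurable, and $X_t=\mathbb E\|x_t\|^2$. Moreover,

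$$
G_t=x_t+\zeta_t+\xi_t,\qquad\|x_t+\zeta_t\|\le C_g,\qquad\|M_t-Z_t\|\le C_g .
$$

Throughout, $t<T$, so $\|\zeta_t\|_{L^2}\le\zeta$.

Let $N=\lceil1/(1-\beta)\rceil$. Then $\beta^N\le e^{-1}$ and

$$
\tfrac12d\nu^2\le NS\le2d\nu^2 . \tag{10}
$$

We measure the recent movement of the gradient by

$$
D_j=\max_{j-N\le i\le j}\|x_j-x_i\|_{L^2},\qquad W_t=\sum_{k\ge0}e^{-k}D_{t-kN}.
$$

**Lemma A.2 (Decoupling).** Let $\varphi(x,z)$ be $C^2$ with $\varphi(0,\cdot)=0$. Suppose that $|\varphi|$ and $\|\nabla_x\nabla_z\varphi\|$ are at most $K\omega(z)^2$. Let $\bar\varphi(x)=\mathbb E\varphi(x,Z)$ with $Z\sim\mathcal N(0,s^2I_d)$. Then

$$
|\mathbb E\varphi(x_t,Z_t)-\mathbb E\bar\varphi(x_t)|\le K\sqrt S\,W_t .
$$

*Proof.* Take $Z$ independent of the algorithm. For $0\le j\le t$, put

$$
Z_t^{(j)}=\beta^{t-j+1}Z+(1-\beta)\sum_{u=j}^t\beta^{t-u}\xi_u . \tag{11}
$$

This vector has law $\mathcal N(0,s^2I_d)$ and is independent of $\mathcal F_j$. Also $Z_t-Z_t^{(j)}=\beta^{t-j+1}(Z_{j-1}-Z)$.

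Telescope over $j=t-kN\ge0$, using $x_i=0$ for $i<0$. The difference to be bounded equals

$$
\sum_j\mathbb E\Big[\varphi(x_j,Z_t)-\varphi(x_{j-N},Z_t)-\varphi(x_j,Z_t^{(j)})+\varphi(x_{j-N},Z_t^{(j)})\Big].
$$

Each bracket is a double integral of the mixed derivative. Its absolute value is at most

$$
K\big(\omega(Z_t)+\omega(Z_t^{(j)})\big)^2\,\|Z_t-Z_t^{(j)}\|\,\|x_j-x_{j-N}\| .
$$

Apply Hölder's inequality with exponents $4,4,2$. By Gaussian moment bounds, the three factors contribute at most $K$, $ce^{-k}\sqrt S$ and $D_j$. Summing over $k$ proves the claim. ∎

**Lemma A.3 (Averaged drift).** Suppose $\alpha>0$, and put $\mathcal R_t=(\zeta^2+W_t^2)/\alpha+\sqrt S\,W_t$. Then

$$
\mathbb E\Psi(x_t,M_t)\ge\frac\alpha{K_1}(Q_t+pX_t)-K\mathcal R_t .
$$

*Proof.* Write $M_t=x_t+Z_t+l_t$, where

$$
l_t=(1-\beta)\sum_{i\ge0}\beta^i(x_{t-i}-x_t+\zeta_{t-i}).
$$

We have $\|x_{t-i}-x_t\|_{L^2}\le\sum_{k\ge0:\,kN<i}D_{t-kN}$ and $(1-\beta)\sum_{i>kN}\beta^i\le e^{-k}$. Hence $\|l_t\|_{L^2}\le\zeta+W_t$.

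Let $\psi_t=\mathbb E\psi(x_t)$ and $A_t=\mathbb E[\omega(Z_t)^2\psi(x_t)]$. Lemma A.2 applies to $\omega(z)^2\psi(x)$ and, by Lemma A.1, to $\Phi$. Lemma 4.5 gives

$$
\bar\Phi(x)=\lambda(\|x\|)\|x\|^2\ge\frac{\alpha}{3\chi}\psi(x).
$$

Consequently,

$$
A_t\le K\psi_t+K\sqrt S\,W_t,\qquad\mathbb E\Phi(x_t,Z_t)\ge\frac\alpha{3\chi}\psi_t-K\sqrt S\,W_t .
$$

Lemma A.1(c), the Cauchy–Schwarz inequality and Young's inequality now give

$$
\mathbb E\Psi(x_t,M_t)\ge\mathbb E\Phi(x_t,Z_t)-K\sqrt{A_t}\,(\zeta+W_t)\ge\frac\alpha{6\chi}\psi_t-K\mathcal R_t . \tag{12}
$$

It remains to bound $Q_t$ and $X_t$ by $\psi_t$. Lemma A.1(a) and $\alpha\le1$ give

$$
Q_t\le8A_t+2(\zeta+W_t)^2\le K\psi_t+K\mathcal R_t .
$$

If $\|x_t\|\le2C_g$, then $p\|x_t\|^2\le4\psi(x_t)$. Otherwise $\|x_t\|\le2\|\zeta_t\|$. Thus $pX_t\le4\psi_t+4\zeta^2$. Substituting both bounds into (12) completes the proof. ∎

### A.4 Proof of Proposition 4.6

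Let $w_t=e^{\kappa t}$ and $y=\gamma LN$. Set $a_0=\Delta_0$ and $a_t=0$ for $t<0$. By (10),

$$
yS\le2\gamma Ld\nu^2\le2\alpha\mathcal E . \tag{13}
$$

**Step 1: one round.** Apply smoothness on the event $\{t<\tau\}$ and take expectations. Lemma 4.4 and Cauchy–Schwarz give

$$
\mathbb E\langle x_t,P(M_t)G_t\rangle\ge\mathbb E\Psi(x_t,M_t)-\zeta\sqrt{Q_t}.
$$

Bounding the quadratic term by (8), we obtain

$$
f_{t+1}+a_{t+1}-f_t\le-\gamma\,\mathbb E\Psi(x_t,M_t)+\gamma\zeta\sqrt{Q_t}+\tfrac32L\gamma^2(Q_t+\zeta^2+d\nu^2). \tag{14}
$$

**Step 2: movement of the gradient.** We claim that, if $\kappa N\le1/2$,

$$
\frac\gamma y\sum_{t<T}w_tW_t^2\le K\gamma y\sum_{t<T}w_t(Q_t+\zeta^2+S)+K\sum_{t<T}w_ta_t . \tag{15}
$$

The direction in round $u$ is $P(M_u)x_u+P(M_u)\zeta_u+\mathbf 1_{\{u<\tau\}}P(M_u)\xi_u$. By Lemma 4.4 and (8), the last term is a conditional mean of norm at most $4S$, plus a martingale difference with second moment at most $d\nu^2$. For $0\le i\le j\le i+N$, it follows that

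$$
\mathbb E\|\theta_j-\theta_i\|^2\le4\gamma^2\Big(N\sum_{u=i}^{j-1}Q_u+N^2\zeta^2+16N^2S^2+Nd\nu^2\Big).
$$

For $j\ge0$ and $j-N\le i\le j$, write $i^+=\max\{i,0\}$. Then

$$
x_j-x_i=\nabla F(\theta_j)-\nabla F(\theta_{i^+})-\mathbf 1_{\{i^+<\tau\le j\}}\nabla F(\theta_\tau)+\mathbf 1_{\{i<0\}}\nabla F(\theta_0).
$$

Using Assumption 4.1, (10) and $S^2\le KS$, we get

$$
D_j^2\le Ky^2(\zeta^2+S)+\sum_{u=j-N}^j\Big(\frac{12y^2}NQ_u+6La_u\Big). \tag{16}
$$

Cauchy–Schwarz gives $W_t^2\le2\sum_ke^{-k}D_{t-kN}^2$, and $w_t\le e^{k/2}w_{t-kN}$. Hence

$$
\sum_{t<T}w_tW_t^2\le6\sum_{0\le j<T}w_jD_j^2 .
$$

In (16), each index $u$ occurs for at most $2N$ values of $j$, and these satisfy $w_j\le2w_u$. Since $LN=y/\gamma$, (15) follows.

We now distinguish two cases, using a constant $B$ that is fixed in Step 3.

**Step 3: the case $y\le\alpha/B$.** Suppose $B\ge6K_1$. Then $\kappa N\le y\le1/2$ and $\frac32\gamma L\le\alpha/(4K_1)$. Young's inequality gives

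$$
\zeta\sqrt{Q_t}\le\frac{\alpha Q_t}{4K_1}+\frac{K_1\zeta^2}\alpha,\qquad\mathcal R_t\le\frac{\zeta^2}\alpha+\frac{2W_t^2}{By}+ByS .
$$

Insert these bounds and Lemma A.3 into (14), and use (13). With $K$ independent of $B$,

$$
f_{t+1}+a_{t+1}-f_t+\frac{\gamma\alpha}{K_1}\Big(pX_t+\frac{Q_t}2\Big)\le KB\gamma\alpha\mathcal E+\frac{K\gamma}{By}W_t^2 .
$$

Multiply by $w_t$ and sum over $t<T$. By (15), (13) and $y\le\alpha$, the last term contributes at most

$$
\frac{K_2}B\sum_{t<T}w_t\big(\gamma\alpha Q_t+\gamma\alpha\mathcal E+a_t\big),
$$

where $K_2\ge1$ does not depend on $B$.

Choose $B=6K_1K_2$. The terms in $Q_t$ are then absorbed by the left-hand side. Since $e^\kappa\le2$,

$$
\frac{K_2}B\sum_{t<T}w_ta_t\le\frac{\Delta_0}4+\frac12\sum_{t<T}w_ta_{t+1}.
$$

This proves (4) with $\varsigma=\alpha$ and any $K_0\ge K_1$.

**Step 4: the case $y>\alpha/B$.** Here (13) gives $S\le2B\mathcal E$, so no averaging is needed. By (8), $\mathbb E\Psi(x_t,M_t)\ge Q_t-4S\sqrt{Q_t}$. Also

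$$
(4S+\zeta)\sqrt{Q_t}\le\tfrac14Q_t+(4S+\zeta)^2 .
$$

Since $\frac32\gamma L\le\frac14$ and $S^2\le KS$, (14) yields

$$
f_{t+1}+a_{t+1}-f_t\le-\frac\gamma2Q_t+K\gamma\mathcal E .
$$

If $\|Z_t\|\le C_g$, then $\|M_t\|\le2C_g$, so $p\|x_t\|^2\le4q(x_t,M_t)$. Otherwise $\|x_t\|^2\le2\|Z_t\|^2+2\|\zeta_t\|^2$. Thus $pX_t\le4Q_t+2S+2\zeta^2$, and

$$
f_{t+1}+a_{t+1}-f_t+\frac{\gamma p}8X_t\le K\gamma\mathcal E .
$$

Summing with weights $w_t$ proves (4) with $\varsigma=1$. The choice $K_0=8K_1$ covers both cases. ∎

### A.5 The Convergence Theorems

**Proof of Theorem 4.7.** Assumption 4.2 on $\{F-F^\star\le R\}$ gives $X_t\ge2\mu f_t$. Take $\kappa=\varsigma\gamma p\mu/K_0\le\gamma L$. The bracket in (4) is then at least $f_{t+1}-e^{-\kappa}f_t$, so the sum telescopes:

$$
e^{\kappa(T-1)}f_T-e^{-\kappa}\Delta_0\le\frac{\Delta_0}4+K\varsigma\gamma\mathcal E\,\frac{e^{\kappa T}}\kappa .
$$

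Since $\kappa\le1/6$, this gives $f_T\le2e^{-\kappa T}\Delta_0+K\mathcal E/(p\mu)$. As $\varsigma\ge\alpha$, both (5) and its local version follow.

Taking $\kappa=0$ in (4) gives, without Assumption 4.2,

$$
\frac12\sum_{t=1}^Ta_t+\frac{\varsigma\gamma p}{K_0}\sum_{t<T}X_t\le\frac54\Delta_0+K\varsigma\gamma T\mathcal E . \tag{17}
$$

Since $\sum_{t=1}^Ta_t\ge R\,\mathbb P(\tau\le T)$, the exit bound follows. ∎

**Proof of Theorem 4.8.** Take $R=\infty$ in (17), divide by $\varsigma\gamma pT/K_0$, and use $\varsigma\ge\alpha$. ∎

**Proof of Theorem 4.12.** Under (7), the noise part of the direction is $P(M_t)\xi_t+b(M_t)$. By Lemma 4.4 it is a martingale difference. By (8) and $S\le d\nu^2$, its second moment is at most $2d\nu^2+32S^2\le Kd\nu^2$. Hence (14) holds with $q$ in place of $\Psi$ and $Kd\nu^2$ in place of $d\nu^2$, and (15) is unchanged.

The proof of Lemma A.1 remains valid with $b=0$. The only use of Lemma 4.5 in Sections A.2–A.4 is the lower bound on $\bar\Phi$. Jensen's inequality now replaces it by

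$$
\mathbb E\,q(x,x+Z)\ge\frac{\|x\|^2}{1+\|x\|^2+S}\ge\frac{\psi(x)}\chi .
$$

Lemma A.3, Proposition 4.6 and the two preceding proofs therefore apply with $\alpha=1$. ∎

### A.6 The Small-Stepsize Limit and the Converse

**Proof of Proposition 4.9.** Implicit constants may depend on everything except $\gamma$ and $t\le U/\gamma$. For $\|x\|\le C_g$, the functions $h(x)$ and

$$
\Xi(x,M):=P(M)x-b(M)-h(x)
$$

are bounded and Lipschitz, and $\mathbb E\,\Xi(x,x+Z)=0$. In particular, $\vartheta$ exists and is unique.

Let $v_t=\theta_t-\vartheta(\gamma t)$. The increments of $\theta_t$ and $v_t$ are $O(\gamma)$ in $L^2$, so $\|v_t\|_{L^2}=O(\gamma t)=O(1)$. Also

$$
v_{t+1}=v_t-\gamma P(M_t)G_t+\gamma h\big(g(\vartheta(\gamma t))\big)+O(\gamma^2).
$$

Lemma 4.4 and the Lipschitz continuity of $h\circ g$ give

$$
\mathbb E\|v_{t+1}\|^2\le(1+O(\gamma))\,\mathbb E\|v_t\|^2-2\gamma\,\mathbb E\langle v_t,\Xi(g(\theta_t),M_t)\rangle+O(\gamma^2).
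$$

By the discrete Gronwall inequality, it suffices to show that the expected inner product is $O(\sqrt\gamma)$.

Let $k=\lceil\gamma^{-1/2}\rceil$. For $t<k$, the claim follows from $\|v_t\|_{L^2}=O(\sqrt\gamma)$. For $t\ge k$, put $j=t-k$ and take $Z_t^{(j)}$ from (11). Then

$$
M_t-g(\theta_j)-Z_t^{(j)}=\beta^{k+1}\big(M_{j-1}-g(\theta_j)-Z\big)+(1-\beta)\sum_{u=j}^t\beta^{t-u}\big(g(\theta_u)-g(\theta_j)\big).
$$

This is $O(\sqrt\gamma)$ in $L^2$, and so are $v_t-v_j$ and $g(\theta_t)-g(\theta_j)$. Up to $O(\sqrt\gamma)$, the expected inner product therefore equals

$$
\mathbb E\big\langle v_j,\Xi\big(g(\theta_j),\,g(\theta_j)+Z_t^{(j)}\big)\big\rangle .
$$

This is zero because $Z_t^{(j)}$ has the law of $Z$ and is independent of $\mathcal F_j$. ∎

**Proof of Theorem 4.11.** If $\rho>\rho_c$, Theorem 4.7 gives (6).

For the remaining claims, let $\phi(u)=F(\vartheta(u))-F^\star$ and $T=\lfloor U/\gamma\rfloor$. Proposition 4.9 and smoothness give $\mathbb E[F(\theta_T)-F^\star]\to\phi(U)$ as $\eta\to0$. If $g=\nabla F$ along $\vartheta([0,U])$, then also $\zeta\to0$, because $g-\nabla F$ is Lipschitz. For such a trajectory, (6) implies

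$$
\phi(U)\le c'e^{-cU}\Delta_0 . \tag{18}
$$

Wherever $g=\nabla F$, we have

$$
\phi'=-\lambda(\|\nabla F\|)\,\|\nabla F\|^2,\qquad2\mu\phi\le\|\nabla F\|^2\le2L\phi .
$$

*Case $\alpha<0$.* Then $\lambda(0)<0$. Choose $c_0>0$ so that $g=\nabla F$ and $\lambda(\|\nabla F\|)\le\lambda(0)/2$ on $\{F-F^\star\le c_0\}$. Whenever $\phi\le c_0$, we have $\phi'\ge\mu|\lambda(0)|\phi$. From any $\theta_0\ne\theta^\star$, the value $\phi$ is therefore at least $c_0$ after a finite time and never falls below $c_0$ again. This proves Part 2.

For $0<\Delta_0<c_0$, let $U$ be the first time at which $\phi=c_0$. Then (18) would give $c_0\le c'\Delta_0$, which is false for small $\Delta_0$. So (6) fails.

*Case $\alpha\ge0$.* Then $\lambda\ge0$ and $\lambda(0)\le\alpha$. Given $\alpha'>\alpha$, choose a sublevel set around $\theta^\star$ on which $g=\nabla F$ and $\lambda(\|\nabla F\|)\le\alpha'$. This set is invariant under the flow. Trajectories in it satisfy $\phi(U)\ge e^{-2L\alpha'U}\Delta_0$.

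Letting $U\to\infty$ in (18) gives $c\le2L\alpha'$, and hence $c\le2L\alpha$. In particular, (6) fails when $\alpha=0$. ∎

### A.7 Privacy and Utility

**Proof of Corollary 4.13.** We use three facts about zero-concentrated differential privacy (zCDP) from Bun and Steinke (2016):

- A Gaussian mechanism with sensitivity $\Delta$ and standard deviation $\sigma$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

Given the past transcript, replacing a record affects one client's message. That message has sensitivity $2C_g/m$ and noise standard deviation $C_g\sigma_g/(m\sqrt n)$. The transcript is therefore $\varrho$-zCDP with

$$
\varrho=\frac{2nT}{\sigma_g^2}=\frac{\varepsilon^2}{9\log(1/\delta)} .
$$

Since $\varrho+2\sqrt{\varrho\log(1/\delta)}\le\varepsilon/9+2\varepsilon/3\le\varepsilon$, it is $(\varepsilon,\delta)$-DP. The iterates are post-processing.

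For utility, the condition $\rho\ge2(1-\beta)d\nu^2$ gives $\alpha\ge1/2$ and $\chi\le3/2$. Hence $K$ is absolute and $\mathcal E\le4\zeta^2+2L\gamma TV$.

In Part 1, choose $c_1$ so that the first term of (5) is at most $2e^{-\Lambda}\Delta_0\le2LV/\mu^2$. The condition on $T$ gives $\gamma L\le1/6$. Substituting $\gamma T=c_1\Lambda/(p\mu)$ into the second term proves the claim.

In Part 2, apply the local version of Theorem 4.7 with $R=100\Delta_0$ and $\zeta=0$. For $c_2$ large enough, $K\gamma T\mathcal E\le\Delta_0$, so $\mathbb P(\tau\le T)\le0.04$. Markov's inequality on $\{T<\tau\}$, at twenty times the bound on $f_T$, adds a failure probability of at most $0.05$.

Part 3 is Theorem 4.8 with $\zeta=0$ and the stated stepsize. ∎
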